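# RECENTERING A SPECTRAHEDRON AFTER A DEEP CUT: A DOUBLY LOGARITHMIC BOUND FOR MOST DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of Newton steps needed to pass from an approximate analytic center of a bounded, strictly feasible spectrahedron to the center of what is left after a cut. For very deep cuts this amounts to solving a semidefinite program. The constraints are arbitrary matrices of order $n$, in $m$ variables. Only the direction of the cut is perturbed, by Gaussian noise of relative size $\sigma$ in the Dikin metric of the starting point. We show that a path following method reaches relative precision $\varepsilon$ in an expected number of $O(n^{3/2}(m\ln n+\ln(1/\sigma))+n\ln\ln(1/\varepsilon))$ Newton steps, in exact arithmetic. The bound does not depend on the constraint data. The reason is that the central path bends appreciably only near its start and where its parameter is comparable to an eigenvalue of the optimal slack. For integer data, with the origin strictly feasible and a feasible set of at most exponential radius, we deduce that the optimal value can be compared exactly with a rational number in polynomially many arithmetic operations, with high probability over the last $O(m\ln n)$ bits of each cost coefficient.

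**1. Introduction.** Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices. They define the spectrahedron

$$\Omega=\{y\in\mathbb R^m\mid S(y)\succeq0\},\qquad S(y)=C-\mathcal Ay,\qquad \mathcal Ay=\sum_i y_iA_i .$$

Diagonal matrices give polytopes. Throughout the paper $\Omega$ is bounded and $S(y)\succ0$ for some $y$. In particular the $A_i$ are linearly independent and $n\ge2$. A cut with direction $a\ne0$ leaves the set

$$\Omega_K=\{y\in\Omega\mid a^Ty\le K\}.$$

We are given an approximate analytic center $y^0$ of $\Omega$. We must compute one for $\Omega_K$, or else find out that almost nothing is left.

Gonzaga and Cardia [10] treat this problem for polytopes by following the central path of the auxiliary problem

$$v(a)=\min\{a^Ty\mid y\in\Omega\},\tag{1.1}$$

which passes through the centers of all the sets $\Omega_K$. The same can be done for spectrahedra, where (1.1) is a semidefinite program. If $K-v(a)$ is a fraction $\varepsilon$ of $a^Ty^0-v(a)$, the standard theory [16] gives a bound of $O(\sqrt n\ln(n/\varepsilon))$ Newton steps. We ask whether the work really has to grow in proportion to $\ln(1/\varepsilon)$.

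Much is known about this for polytopes. Vavasis and Ye [23] showed that the path consists of $O(n^2)$ curved pieces joined by nearly straight ones. Monteiro and Tsuchiya [15] showed that the predictor-corrector method [14] takes $O(n^{3.5}\ln(\bar\chi^*+n)+n^2\ln\ln(1/\varepsilon))$ iterations, where $\bar\chi^*$ is a condition number of the constraint matrix. Allamigeon, Dadush, Loho, Natura and Végh [3] replaced condition numbers by the number of segments needed to approximate the path. This number can be exponential for special cost vectors [2].

For spectrahedra, the results on fast convergence that we know are asymptotic. Luo, Sturm and Zhang [13] proved superlinear convergence under strict complementarity, which is a generic property [1]. Bolte, Daniilidis and Lewis [7] proved that generic linear costs are well behaved on a fixed compact convex semialgebraic set. The curvature integral of Sonnevend, Stoer and Zhao [22] was extended to semidefinite programming in [12], and worst-case convergence rates of the path are studied in [5]. These results do not bound the work done before fast convergence begins independently of the data. The optimal slack may have many positive eigenvalues of widely different and arbitrarily small sizes, for a whole open set of costs. Smoothed analysis as in [9] avoids ill conditioning by perturbing the constraints too.

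We leave the constraints untouched. Suppose that $\Omega$ contains a ball and lies in a ball $\chi$ times larger. Let $a=\bar a+\sigma g$, where $|\bar a_i|\le1$, $0<\sigma\le1$ and $g$ is a standard Gaussian vector. The value $K$ may be chosen after $a$ is seen. We prove (Theorem 6.2) that an expected number of

$$O\Big(n^{3/2}\big(m\ln n+\ln(\chi/\sigma)\big)+n\ln\ln(1/\varepsilon)\Big)\tag{1.2}$$

Newton steps suffices either to center $\Omega_K$, or to solve (1.1) with relative precision $\varepsilon$ and certify that the cut leaves at most this fraction. In the coordinates given by the Dikin ellipsoid at $y^0$ one has $\chi\le2n$, and then the data disappear from the bound.

By (1.2), polynomially many steps give exponentially many correct digits. For integer data this is enough to decide exactly whether $\Omega_K$ is empty. To our knowledge it is open whether exact semidefinite feasibility can be decided in polynomially many arithmetic operations [20], and the general algorithms are exponential [19]. Theorem 6.3 gives a polynomial bound for most integer directions, provided that $C\succ0$ and $\Omega$ has at most exponential radius. We count arithmetic operations, not bit operations. We make no claim of speed for exceptional directions, which do exist (Example 1).

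The proof has three parts:

1. The function $v$ is algebraic, of at most exponential degree. Hence it is holomorphic on a complex ball of exponentially small radius around most directions.
2. A growth estimate for holomorphic functions turns this into two geometric inequalities for the level sets of (1.1), valid at all depths simultaneously.
3. These inequalities make the path nearly straight outside $n$ short intervals.

The algebraicity of $v$ is well known [18]. The growth estimate is a Bernstein inequality of the kind studied by Roytwarf and Yomdin [21], and we prove it by the classical length-area method [11]. Bounding the probability of being near a hypersurface is a standard device [8]. The third part is inspired by the polarized segments of [3].

Section 2 collects facts on central points. Section 3 studies the function $v$, and Section 4 locates the bends of the path. Section 5 gives the algorithm, and Section 6 treats random directions and the exact problem.

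We write $\langle X,Y\rangle=\operatorname{tr}XY$ for symmetric matrices. The symbol $\|\cdot\|$ is the Euclidean norm of a real or complex vector and the Frobenius norm of a matrix, and $\|\cdot\|_{op}$ is the operator norm. All constants in $O(\cdot)$ are absolute.

**2. Central points, proximity and curvature.** The barrier function is $p(y)=-\ln\det S(y)$. The central point $y(\mu)$ minimizes $a^Ty/\mu+p(y)$, and $y(\infty)$ is the analytic center. We abbreviate $S(\mu)=S(y(\mu))$.

At an interior point $y$ with slack $S$, let $\bar A_i=S^{-1/2}A_iS^{-1/2}$, and let $\bar{\mathcal V}$ be the span of these matrices. The gradient of $p$ has entries $\operatorname{tr}\bar A_i$ and the Hessian $H$ has entries $\langle\bar A_i,\bar A_j\rangle$. Put $\|h\|_y=(h^THh)^{1/2}$. The Dikin ellipsoid $\{y+h\mid\|h\|_y\le1\}$ lies in $\Omega$.

Call a symmetric matrix $X$ *admissible* if $\langle A_i,X\rangle=-a_i$ for all $i$. Then

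$$\langle X,S(y')\rangle=\langle X,S(y)\rangle+a^T(y'-y)\qquad\text{for all }y,y'.\tag{2.1}$$

The matrix $X(\mu)=\mu S(\mu)^{-1}$ is admissible.

**Proximity.** The Newton step is $h=-H^{-1}(a/\mu+\nabla p(y))$. The proximity is $\delta(y,\mu)=\|h\|_y$, and $\delta(y)=\delta(y,\infty)$. By least squares,

$$\delta(y,\mu)=\min\{\|S^{1/2}XS^{1/2}/\mu-I\|\mid X\text{ admissible}\}.\tag{2.2}$$

The minimizer is $X=\mu S^{-1/2}(I-\Delta)S^{-1/2}$, where $\Delta=-\sum h_i\bar A_i$. The norm in (2.2) depends only on the eigenvalues of $XS$, so it may be evaluated after scaling. Taking $a=0$ and $\mu=1$ gives the formula for $\delta(y)$.

The following facts are standard. Let $\delta=\delta(y,\mu)<1$.

(i) For $t\in[0,1]$ the point $y+th$ is interior and $\delta(y+th,\mu)\le(1-t)\delta+t\delta^2$. This follows from (2.2), since $(I+t\Delta)(I-\Delta)-I=-(1-t)\Delta-t\Delta^2$.

(ii) $a^Ty-v(a)\le(n+\sqrt n\,\delta)\mu$. This follows from (2.1), since the minimizer $X$ is positive definite.

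(iii) $\|y-y(\mu)\|_y\le\delta/(1-\delta)$, also for $\mu=\infty$. See [16, Theorem 5.2.1].

(iv) Regard $\Omega_K$ as a spectrahedron with the extra diagonal entry $K-a^Ty$, and let $\delta_K$ be the proximity to its analytic center. If $K=a^Ty+\mu$, then $\delta_K(y)\le\delta$. This is the termination rule of [10]. It follows by using $\operatorname{diag}(X/\mu,1/\mu)$ in the formula for $\delta_K$.

**Curvature.** Let $P$ be the orthogonal projection of $I$ on $\bar{\mathcal V}$, and let $Q=I-P$. Then $P=\sum d_i\bar A_i$, where $d=d(y)=H^{-1}\nabla p(y)$. Define

$$\gamma(y)=\|PQ\|=\|P-P^2\|,\qquad\gamma_\mu=\gamma(y(\mu)).$$

We have $\operatorname{tr}PQ=0$ and $\|P\|^2+\|Q\|^2=n$, so $\gamma(y)\le n/2$. If $S^{-1/2}$ is replaced by any $M$ with $MSM^T=I$, then $P$ changes by an orthogonal similarity and $\gamma$ is unchanged. On the path, $P=\mu S^{-1/2}S'(\mu)S^{-1/2}$, and $\int\sqrt{\gamma_\mu}\,d\mu/\mu$ is the curvature integral of [22, 12].

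We use $d(y)$ as a predictor direction, as in [17]. A small $\gamma$ allows a long step.

LEMMA 2.1. *Let $0<\theta\le1$ and $(1-\theta)^2\gamma(y)<\theta$. Then $y^+=y+(1-\theta)d(y)$ is interior, and*

$$\delta(y^+,\theta\mu)\le\frac{(1-\theta)^2\gamma(y)+2\delta(y,\mu)}{\theta}.$$

*Proof.* Scale so that $S(y)=I$. Then $S^+=S(y^+)=Q+\theta P$, and

$$(Q+\theta P)(P+\theta Q)=\theta I+(1-\theta)^2PQ .$$

This product is nonsingular for all parameter values between $\theta$ and $1$. By continuity both factors are positive definite. Their sum is $(1+\theta)I$, so $S^+\preceq2I$. The matrix $\mu(P+\theta Q-\Delta)$ is admissible, because it differs from $\mu(I-\Delta)$ by a multiple of $Q\perp\bar{\mathcal V}$. Using it in (2.2) bounds the new proximity by $\theta^{-1}\|(1-\theta)^2PQ-(S^+)^{1/2}\Delta(S^+)^{1/2}\|$. □

LEMMA 2.2. *Let $P_0$ be symmetric, with $\operatorname{dist}(P_0,\bar{\mathcal V})\le\eta$ and $\operatorname{dist}(I-P_0,\bar{\mathcal V}^\perp)\le\eta$. Then $\|P-P_0\|\le2\eta$, and*

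$$\|(P-P^2)-(P_0-P_0^2)\|\le2\eta\,(1+\|P\|_{op}+\|P_0\|_{op}).$$

*Proof.* The matrix $F=P-P_0$ is the projection of $I-P_0$ on $\bar{\mathcal V}$ minus the projection of $P_0$ on $\bar{\mathcal V}^\perp$. The second difference equals $F-PF-FP_0$. □

LEMMA 2.3. *If $\delta=\delta(y,\mu)\le0.01$ and $\gamma_\mu\le1$, then $\gamma(y)\le\gamma_\mu+20\delta$.*

*Proof.* Scale so that $S(y)=I$, and let $W$ be the scaled $S(\mu)$. By (iii), $\|W^{\pm1/2}-I\|\le0.52\,\delta$. Let $P_0,Q_0$ be the projections at $y(\mu)$, computed with the further scaling $W^{-1/2}$. Then $W^{1/2}P_0W^{1/2}\in\bar{\mathcal V}$ and $W^{-1/2}Q_0W^{-1/2}\in\bar{\mathcal V}^\perp$. Since $\gamma_\mu\le1$, both $P_0$ and $Q_0$ have operator norm at most $1.62$. So Lemma 2.2 applies with $\eta=2\delta$, and $\|P\|_{op}\le1.66$. □

**Normalization.** The path, the proximities and the curvature are invariant under affine changes of $y$ and congruences of $S$. In *normalized coordinates* the analytic center is $0$, $C=I$, and the $A_i$ are orthonormal. Then $\operatorname{tr}S(y)=n$ for all $y$. For $y\in\Omega$ this gives $\|y\|^2=\|S(y)\|^2-n\le n^2$, and so

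$$\{y\mid\|y\|\le1\}\subset\Omega\subset\{y\mid\|y\|\le n\}.\tag{2.3}$$

Sections 3 and 4 use these coordinates.

**3. The value of the auxiliary problem.** We now let the cost vector vary. Define

$$D=(m+1)n^m .$$

LEMMA 3.1. *There is a nonzero real homogeneous polynomial $\Phi(b,z)$ of degree at most $D$ such that $\Phi(b,v(b))=0$ for all $b\in\mathbb R^m$.*

*Proof.* Let $f(y)=\det S(y)$. The $m+2$ polynomials $f,\nabla f,y^T\nabla f$ have degree at most $n$. Substituting them in a form of degree $D$ gives a polynomial in $y$ of degree at most $nD$. We have

$$\binom{D+m+1}{m+1}>n^m\binom{D+m}{m}\ge\binom{nD+m}{m},$$

so some nonzero form $\Psi$ satisfies $\Psi(f,\nabla f,y^T\nabla f)\equiv0$. Divide $\Psi$ by the largest possible power of its first variable. The identity persists, and $\Phi(b,z)=\Psi(0,b,z)$ is nonzero.

At the central point $y(\mu)$ for the cost $b$ we have $\nabla f/f=b/\mu$. By homogeneity, $\Psi(\mu,b,b^Ty(\mu))=0$. Now let $\mu\to0$ and use (ii). □

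**The exceptional directions.** Remove repeated factors from $\Phi$. It has positive degree in $z$, because it vanishes at $(b,v(b))$ for every $b$. Let $q(b)$ be the resultant of $\Phi$ and $\partial\Phi/\partial z$ with respect to $z$. This is a nonzero real polynomial of degree at most $2D^2$. Define

$$\Sigma=\{b\in\mathbb C^m\mid q(b)=0\},\qquad\kappa(a)=\frac{\|a\|}{\operatorname{dist}(a,\Sigma)} .$$

A point $b$ is outside $\Sigma$ exactly when $\Phi(b,\cdot)$ has full degree and simple roots. In particular $\Sigma$ is a cone. On a complex ball that avoids $\Sigma$, the roots are holomorphic functions of $b$ that never meet. If the center of the ball is real, the continuous function $v$ agrees with one of them at all real points, and so extends holomorphically to the ball. Since $v(b)\le-\|b\|$, the function $v$ is not differentiable at $0$. Hence $0\in\Sigma$ and $\kappa(a)\ge1$.

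Until the end of Section 4 we fix a real $a\notin\Sigma$ with $\|a\|=1$, and write $\kappa=\kappa(a)$. For real $c$ and $w$, with $\|w\|\le1$, the two functions

$$G(t)=v(a)+ct-v(a+tw)\qquad\text{and}\qquad G(t)/t\tag{3.1}$$

are holomorphic for $|t|<1/\kappa$. *Each takes almost every complex value at no more than $D$ points.* Indeed, $\Phi(a+tw,z)$ is a nonzero polynomial in $(t,z)$, since $\Phi(a,\cdot)\ne0$. Substitute $z=v(a)+ct-\zeta$, or $z=v(a)+ct-\zeta t$. Both substitutions have dense image, so the result is a nonzero polynomial in $(t,\zeta)$, of degree at most $D$ in $t$. For all but finitely many $\zeta$ it has at most $D$ roots, and these include the points where the function equals $\zeta$.

Such a function cannot be small on one side of a point and large just beyond it.

LEMMA 3.2. *Let $g$ be holomorphic for $|t|<\rho$ and take almost every value at no more than $D$ points. If $|g|\le\alpha$ on $(-\rho,0]$, then $|g(t)|\le3\alpha$ for all complex $t$ with $|t|\le\rho/(800D^2)$.*

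*Proof.* If $\alpha=0$, then $g\equiv0$. Otherwise rescale so that $\alpha=\rho=1$. Let $e^M$ be the maximum of $|g|$ on $|t|=1/2$. We may suppose $M>0$. Let $U=\{t\mid1<|g(t)|<e^M\}$.

For $1/2\le r<1$, the circle $|t|=r$ has a point where $|g|\le1$ and a point where $|g|\ge e^M$. Hence the integral of $|g'/g|$ over the part of the circle in $U$ is at least $2M$. By the Cauchy-Schwarz inequality, that of $|g'/g|^2$ is at least $2M^2/(\pi r)$. Integrating in $r$ and changing variables,

$$\frac{2\ln2}{\pi}M^2\le\iint_U\Big|\frac{g'}g\Big|^2\le D\iint_{1<|\zeta|<e^M}\frac1{|\zeta|^2}=2\pi DM .$$

So $M\le15D$.

Now slit the disc $|t|<1/2$ along the negative axis. On this domain $\frac4\pi\operatorname{Re}\arctan\sqrt{2t}$ is bounded and harmonic. Except at $t=-1/2$, its boundary values are $0$ on the slit and $1$ on the circle. The maximum principle for the subharmonic function $\ln|g|$ gives

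$$\ln|g(t)|\le\frac{4M}{\pi}\operatorname{Re}\arctan\sqrt{2t}.$$

For $|t|\le1/(800D^2)$ the right side is at most $20D\sqrt{2|t|}\le1$. □

**The slacks on a level set.** Let $y^*$ solve (1.1). Write $S^*=S(y^*)$ and $\operatorname{gap}(y)=a^Ty-v(a)$.

LEMMA 3.3. *Every $y\in\Omega$ satisfies $S(y)\preceq3S^*+800D^2\kappa\operatorname{gap}(y)\,I$.*

*Proof.* Take a unit vector $u\in\mathbb R^n$. Then $u^TS(y)u=1-w^Ty$, where $w_i=\langle A_i,uu^T\rangle$, and $\|w\|\le1$ by Bessel's inequality. Use (3.1) with $c=1$. For real $t$,

$$G(t)=\max_{y\in\Omega}\{t\,u^TS(y)u-\operatorname{gap}(y)\}.$$

For $t<0$ this lies between $t\,u^TS^*u$ and $0$. So Lemma 3.2 applies to $G(t)/t$, with $\alpha=u^TS^*u$ and $\rho=1/\kappa$. At $t=1/(800D^2\kappa)$ it gives

$$u^TS(y)u-\operatorname{gap}(y)/t\le G(t)/t\le3u^TS^*u.\qquad\square$$

After an orthogonal change of basis, $S^*=\operatorname{diag}(s_1,\dots,s_n)$. Define

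$$R(\mu)=\operatorname{diag}(\max\{s_i,\mu\}),\qquad\Gamma=6400\,nD^2\kappa .$$

Note that $\ln\Gamma=O(m\ln n+\ln\kappa)$.

COROLLARY 3.4. *For $0<\mu\le1$ we have $\Gamma^{-1}R(\mu)\preceq S(\mu)\preceq\Gamma R(\mu)$.*

*Proof.* The upper bound follows from Lemma 3.3 and $\operatorname{gap}(y(\mu))\le n\mu$. For the lower bound, use (2.1) with $X(\mu)$ and $y(\mu)$. The choice $y'=y^*$ gives $\operatorname{tr}(S(\mu)^{-1}S^*)\le n$. The choice $y'=0$ gives $\mu\operatorname{tr}S(\mu)^{-1}\le2n$. Thus $R(\mu)\preceq S^*+\mu I\preceq3nS(\mu)$. □

**The widths of the level sets.** The matrices $R(\mu)$ define the norms

$$N_\mu(w)=\max\{w^Th\mid\|R(\mu)^{-1/2}(\mathcal Ah)R(\mu)^{-1/2}\|\le1\}.$$

LEMMA 3.5. *For $\mu,\nu\in(0,1]$ and $w\in\mathbb R^m$ we have $N_{\sqrt{\mu\nu}}(w)\le\Gamma^3\sqrt{N_\mu(w)N_\nu(w)}$.*

*Proof.* Take $\|w\|=1$, and let $W(\mu)$ be the maximum of $|w^T(y-y^*)|$ over $y\in\Omega$ with $\operatorname{gap}(y)\le\mu$. We first show that

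$$\mu\le N_\mu(w)\le2nW(\mu),\qquad W(\mu)\le\sqrt n\,\Gamma N_\mu(w).\tag{3.2}$$

The first inequality holds because $R(\mu)\succeq\mu I$. For the second, let $y_1=(1-\mu/(2n))y^*$. Then $\operatorname{gap}(y_1)\le\mu/2$ and $S(y_1)\succeq R(\mu)/(2n)$. If $h$ is as in the definition of $N_\mu$, the points $y_1\pm h/(2n)$ lie in $\Omega$. Their gaps are nonnegative and add up to at most $\mu$, so $w^Th/n\le2W(\mu)$. For the third, let $\operatorname{gap}(y)\le\mu$. Both $S(y)$ and $S^*$ lie between $0$ and $\Gamma R(\mu)$, by Lemma 3.3. Their scaled difference therefore has norm at most $\sqrt n\,\Gamma$.

Now use (3.1) with $c=w^Ty^*$. For real $t$,

$$G(t)=\max_{y\in\Omega}\{-t\,w^T(y-y^*)-\operatorname{gap}(y)\}\ge0.\tag{3.3}$$

Moving $y$ towards $y^*$ shows that $|w^T(y-y^*)|\le W(\mu)\max\{1,\operatorname{gap}(y)/\mu\}$. Hence $G(t)\le\mu$ for real $|t|\le\mu/W(\mu)$.

Let $\rho=\mu/(2n\kappa W(\mu))$, which is at most $1/\kappa$ by (3.2). Lemma 3.2 gives $|G|\le3\mu$ on the complex disc of radius

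$$t_\mu=\frac{\rho}{800D^2}=\frac{4\mu}{\Gamma W(\mu)}.$$

The same holds for $\nu$. By Hadamard's three circles theorem, $|G|\le3\sqrt{\mu\nu}$ on the circle of radius $\sqrt{t_\mu t_\nu}$. Using (3.3) at the two real points of this circle,

$$W(\sqrt{\mu\nu})\le\frac{4\sqrt{\mu\nu}}{\sqrt{t_\mu t_\nu}}=\Gamma\sqrt{W(\mu)W(\nu)} .$$

The result follows from (3.2), since $2n^{3/2}\le\Gamma$. □

**4. Where the central path bends.** Define

$$\Lambda=\{0\}\cup\{-\ln s_i\mid s_i>0\},\qquad\tau(\mu)=\operatorname{dist}(-\ln\mu,\Lambda).$$

The set $\Lambda$ has at most $n$ elements, because $S^*$ is singular. We show that $\gamma_\mu$ decays exponentially with $\tau(\mu)$.

Fix $\mu\in(0,1]$ with $\tau=\tau(\mu)>0$, and write $R=R(\mu)$. Let $E$ be the diagonal projector on the indices with $s_i<\mu$. For $|t|\le\tau$ we have $\mu e^{-t}\le1$ and $R(\mu e^{-t})=e^{-tE}R$.

Let $\mathcal V$ be the span of the matrices $R^{-1/2}A_iR^{-1/2}$, and let $\pi$ be the orthogonal projection on $\mathcal V$. Define an operator on symmetric matrices by

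$$LZ=\tfrac12(EZ+ZE).$$

It is self-adjoint, its eigenvalues lie in $\{0,\frac12,1\}$, and $e^{tL}Z=e^{tE/2}Ze^{tE/2}$. The next lemma says that $L$ almost preserves $\mathcal V$ and $\mathcal V^\perp$.

LEMMA 4.1. *The operators $\pi L(1-\pi)$ and $(1-\pi)L\pi$ have norm at most $\Gamma^3e^{-\tau/4}$.*

*Proof.* They are adjoint, so we treat the first. A symmetric matrix $Y$ defines a vector $w(Y)$ by $w(Y)^Th=\langle Y,R^{-1/2}(\mathcal Ah)R^{-1/2}\rangle$. For $|t|\le\tau$,

$$N_{\mu e^{-t}}(w(Y))=\max\{\langle Y,V\rangle\mid V\in\mathcal V,\ \|e^{tL}V\|\le1\}\le\|e^{-tL}Y\|.$$

Also $N_\mu(w(Y))=\|\pi Y\|$.

Let $Z\perp\mathcal V$ with $\|Z\|=1$, and let $c\in\{0,\frac12\}$. Write $Z=Z_c^-+Z_c^+$, where $Z_c^-$ is the component of $Z$ in the eigenspaces of $L$ with eigenvalue at most $c$. The vector $w=w(Z_c^+)$ also equals $-w(Z_c^-)$. The two representations give

$$N_{\mu e^{-\tau}}(w)\le e^{-(c+1/2)\tau},\qquad N_{\mu e^{\tau}}(w)\le e^{c\tau}.$$

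By Lemma 3.5, $\|\pi Z_c^+\|\le\Gamma^3e^{-\tau/4}$. Finally, $LZ=\frac12(Z_0^++Z_{1/2}^+)$. □

THEOREM 4.2. *In normalized coordinates, let $\|a\|=1$ and $a\notin\Sigma$. Then for $0<\mu\le1$,*

$$\gamma_\mu\le\tfrac16\,\Gamma^7e^{-\tau(\mu)/4}.$$

*Proof.* For $\tau=0$ this follows from $\gamma_\mu\le n/2$. Otherwise we construct an approximation $P_0$ to $P$. Let $B=R^{-1/2}S(\mu)R^{-1/2}$. By Corollary 3.4, $\Gamma^{-1}I\preceq B\preceq\Gamma I$.

Let $B^*=R^{-1}S^*$. Then $B-B^*\in\mathcal V$, $\|B-B^*\|\le\sqrt n\,\Gamma$ and $\|LB^*\|\le\sqrt n\,e^{-\tau}$. By Lemma 4.1,

$$\operatorname{dist}(LB,\mathcal V)\le2\sqrt n\,\Gamma^4e^{-\tau/4}.\tag{4.1}$$

Next, $B^{-1}=R^{1/2}X(\mu)R^{1/2}/\mu$. Let $Y=R^{1/2}X(\mu e^{-\tau})R^{1/2}/\mu$. Both matrices $X(\cdot)$ are admissible, so $B^{-1}-Y\perp\mathcal V$. Corollary 3.4 at $\mu e^{-\tau}$ gives

$$0\preceq Y\preceq\Gamma\big(E+e^{-\tau}(I-E)\big).$$

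Hence $\|B^{-1}-Y\|\le\sqrt n\,\Gamma$. Moreover $\|(I-E)Y\|_{op}\le\|(I-E)Y^{1/2}\|_{op}\|Y^{1/2}\|_{op}\le\Gamma e^{-\tau/2}$, so that $\|Y-LY\|\le\sqrt n\,\Gamma e^{-\tau/2}$. By Lemma 4.1 again,

$$\operatorname{dist}(B^{-1}-LB^{-1},\mathcal V^\perp)\le2\sqrt n\,\Gamma^4e^{-\tau/4}.\tag{4.2}$$

We compute $\gamma_\mu$ with the scaling $B^{-1/2}R^{-1/2}$. Then $\bar{\mathcal V}=B^{-1/2}\mathcal VB^{-1/2}$ and $\bar{\mathcal V}^\perp=B^{1/2}\mathcal V^\perp B^{1/2}$. Put $T=B^{-1/2}EB^{1/2}$ and $P_0=(T+T^T)/2$. Direct substitution gives

$$B^{-1/2}(LB)B^{-1/2}=P_0,\qquad B^{1/2}(B^{-1}-LB^{-1})B^{1/2}=I-P_0 .$$

By (4.1) and (4.2), Lemma 2.2 applies with $\eta=2\sqrt n\,\Gamma^5e^{-\tau/4}$. Since $\|P_0\|_{op}\le\Gamma$ and $\|P\|_{op}\le\sqrt n$,

$$\|(P-P^2)-(P_0-P_0^2)\|\le4\Gamma\eta.\tag{4.3}$$

It remains to bound $P_0-P_0^2$. The symmetric part of the identity $T^2=T$ reads

$$P_0-P_0^2=\Big(\frac{T-T^T}2\Big)^2\preceq0 .$$

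Thus $\|P_0-P_0^2\|\le|\operatorname{tr}(P_0-P_0^2)|$. But $\operatorname{tr}(P-P^2)=0$, so (4.3) bounds this by $4\sqrt n\,\Gamma\eta$. Altogether $\gamma_\mu\le8\sqrt n\,\Gamma\eta=16n\Gamma^6e^{-\tau/4}$, and $96n\le\Gamma$. □

COROLLARY 4.3. *For $a\notin\Sigma$, the curvature integral of the whole path satisfies*

$$\int_0^\infty\sqrt{\gamma_\mu}\,\frac{d\mu}\mu=O\big(n^{3/2}(m\ln n+\ln\kappa(a))\big).$$

*Proof.* Take $\|a\|=1$. For $\mu\le1$, use $\gamma_\mu\le n/2$ where $\tau(\mu)\le28\ln\Gamma$, and Theorem 4.2 elsewhere. For $\mu>1$ we have $\|P\|=(a^TH^{-1}a)^{1/2}/\mu\le n/\mu$, because the Dikin ellipsoid lies in $\Omega$. There $\gamma_\mu\le n^{3/2}/\mu$. □

**Example 1.** Some directions must be excluded. Take

$$S(y)=\operatorname{diag}\left(\begin{bmatrix}1&y_1\\y_1&y_2\end{bmatrix},\ y_1,\ 1-y_2\right),\qquad a=(0,1).$$

The central path satisfies $y_2=3y_1^2$ and $1/\mu=3/(2y_2)-1/(1-y_2)$. The eigenvalue $\mu y_1'/y_1$ of $P$ tends to $1/2$ as $\mu\to0$, so the curvature integral is infinite.

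**5. An algorithm for cuts of any depth.** The method is of predictor-corrector type. As in [13], the centering becomes more accurate as the steps grow. The start and the final interpolation follow [10]. The method needs no knowledge of $\Sigma$, $\kappa$ or $S^*$. Its possible reduction factors for $\mu$ are

$$\theta_{-1}=1-\frac1{3\lceil\sqrt n\,\rceil},\qquad\theta_j=16^{-2^j}\quad(j=0,1,\dots).$$

ALGORITHM 5.1. *Path following with steps of doubling length.*

Data: $y^0$ with $\delta(y^0)\le0.005$, $a\ne0$, $K\in\mathbb R\cup\{-\infty\}$, $\varepsilon\in(0,0.1]$.

Initialization: let $r=(a^TH(y^0)^{-1}a)^{1/2}$ and choose $\mu^0\in[200r,400r]$. Let $J$ be the first index with $\theta_J\le\varepsilon/(800n)$. If $K\ge a^Ty^0+\mu^0$, return $y^0$ as *centered*. Set $k=0$.

REPEAT

1. *Level.* Let $j_k$ be the largest $j\in\{0,\dots,J\}$ with $\max\{\gamma(y^k),\delta(y^k,\mu^k)\}\le\theta_j^2/3$. If there is none, set $j_k=-1$.
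2. *Prediction.* Move to $y^k+(1-\theta_{j_k})d(y^k)$ and set $\mu^{k+1}=\theta_{j_k}\mu^k$.
3. *Centering.* Take three Newton steps with parameter $\mu^{k+1}$, reaching $y^{k+1}$.
4. *Interpolation.* If the affine function $a^Ty+\mu-K$ vanishes on one of the four segments just traversed in $(y,\mu)$, return the corresponding $y$ as *centered*.
5. Set $k=k+1$.

UNTIL $\mu^k\le\varepsilon\mu^0/(800n)$. Return $y^k$ as *nearly optimal*.

Each iteration uses four Newton systems. With $K=-\infty$ the algorithm simply solves (1.1).

LEMMA 5.2. *The algorithm is well defined and stops, and $\delta(y^{k+1},\mu^{k+1})\le\theta_{j_k+1}^4$ for all $k$. A point returned as centered satisfies $\delta_K(y)\le0.1$. A point returned as nearly optimal lies in $\Omega$ and satisfies*

$$\max\{K,a^Ty\}-v(a)\le\varepsilon r\le\varepsilon\,(a^Ty^0-v(a)).$$

*Proof.* Initially $\delta(y^0,\mu)\le\delta(y^0)+r/\mu\le0.01$ for all $\mu\ge\mu^0$. With (iv), this justifies the first return.

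Suppose that $\delta(y^k,\mu^k)\le0.01$. If $j_k\ge0$, Lemma 2.1 bounds the proximity along the whole predictor segment by $\theta_{j_k}$. If $j_k=-1$, it gives the bound $\frac65(\frac1{18}+0.02)<0.1$. By (i), the centering segments respect the same bound. They end with proximity at most $\theta_{j_k}^8=\theta_{j_k+1}^4$ in the first case, and at most $10^{-8}\le\theta_0^4$ in the second.

So the proximity never exceeds $0.1$, and (iv) applies to an interpolated point. Each iteration multiplies $\mu$ by at most $\theta_{-1}$, so the loop ends. If no interpolation occurs, then $a^Ty+\mu-K$ stays positive. By (ii), the last point satisfies $a^Ty+\mu-v(a)\le2n\mu\le\varepsilon r$. Finally $r\le a^Ty^0-v(a)$, since the Dikin ellipsoid at $y^0$ lies in $\Omega$. □

THEOREM 5.3. *Let $a\notin\Sigma$. For every $K$, the number of Newton steps of Algorithm 5.1 is*

$$O\Big(n^{3/2}\big(m\ln n+\ln\kappa(a)\big)+n\ln\ln(1/\varepsilon)\Big).$$

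*Proof.* By invariance we may use normalized coordinates, with $\|a\|=1$. Then $r\le1.01$ by (iii). The numbers $\lambda_k=-\ln\mu^k$ start at $-\ln404$ or above, and increase by at least $1/(3\lceil\sqrt n\,\rceil)$ per iteration.

Remove from the real line the half-line $\lambda\le0$ and the closed intervals of radius $28\ln\Gamma$ around the points of $\Lambda$. The removed set contains $O(n^{3/2}\ln\Gamma)$ of the $\lambda_k$. At most $n$ open intervals remain. We show that each contains $O(\sqrt n+J)$ of the $\lambda_k$. This suffices, because $J=O(\ln n+\ln\ln(1/\varepsilon))$.

Let $(\alpha,\beta)$ be such an interval, possibly with $\beta=\infty$, and put $s(\lambda)=\min\{\lambda-\alpha,\beta-\lambda\}$. By Theorem 4.2, $\gamma_\mu\le\frac16e^{-s(\lambda)/4}$ for $\mu=e^{-\lambda}$ with $\lambda\in(\alpha,\beta)$. Let $\ell_i=-\ln\theta_i=2^i\ln16$ for $i\ge0$.

Only $O(\sqrt n)$ iterates in the interval have $s(\lambda_k)<8\ell_0$. The others are consecutive. For each of them let $i_k$ be the largest $i\le J$ with $8\ell_i\le s(\lambda_k)$. We claim that

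$$j_k\ge\min\{i_k,\ j_{k-1}+1\}.\tag{5.1}$$

Let $i$ be the right side. Then $\gamma_{\mu^k}\le\theta_i^2/6$, and $\delta(y^k,\mu^k)\le\theta_i^4$ by Lemma 5.2. Lemma 2.3 gives $\gamma(y^k)\le\theta_i^2/6+20\theta_i^4\le\theta_i^2/3$. So level $i$ passes the test in step 1, which proves (5.1).

Call iteration $k$ *full* if $j_k\ge i_k$. For $i<J$, the iterates with $i_k=i$ lie in two intervals of length $8\ell_i$. A full iteration among them advances $\lambda$ by at least $\ell_i$, so there are at most $18$ of these. A full iteration with $i_k=J$ ends the algorithm. Hence there are at most $18J+1$ full iterations.

To count the others, let $e_k=\max\{i_k-j_k,0\}$. A full iteration has $e_k=0$. Any other iteration, except possibly the first, has

$$e_k\le e_{k-1}+(i_k-i_{k-1})-1$$

by (5.1). The sequence $i_k$ is first nondecreasing and then nonincreasing, so its total increase is at most $J$. The first $e_k$ is at most $J+1$. Therefore at most $2J+2$ iterations are not full. □

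**6. Random directions and the exact feasibility problem.** We return to arbitrary coordinates. The set $\Sigma$ is carried along by the linear change of cost vectors. It is still the complex zero set of a nonzero real polynomial $q$ of degree at most $2D^2$. The number $\kappa(a)$ keeps its normalized meaning, while norms and distances now refer to the given coordinates.

Suppose that $\Omega$ contains a ball of radius $r_1$ and lies in a ball of radius $\chi r_1$. Comparing the width of $\Omega$ in a direction $b$ with (2.3), we see that the normalized norm of $b$ lies between $r_1\|b\|/n$ and $\chi r_1\|b\|$. The same then holds for complex $b$. Hence

$$\kappa(a)\le\frac{n\chi\|a\|}{\operatorname{dist}(a,\Sigma)}.\tag{6.1}$$

LEMMA 6.1. *Let the entries of $a$ be independent real random variables with densities bounded by $1/\sigma$. Then for all $\rho>0$,*

$$\Pr\{\operatorname{dist}(a,\Sigma)<\rho\}\le256\,m^{3/2}D^6\rho/\sigma .$$

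*Proof.* Put $\nu=2D^2$, and let $f$ be a real polynomial of degree at most $\nu$. Fix all entries of $a$ except $a_i$. If $|\partial_if(a)|>t|f(a)|$, the resulting polynomial in $a_i$ is nonzero and $a_i$ lies within $\nu/t$ of one of its complex roots. So this event has probability at most $2\nu^2/(\sigma t)$.

Now let $F$ be a vector of such polynomials, and let $\xi$ be an independent standard Gaussian vector. For each $a$, with probability at least $1/2$ we have both $|\xi^T\partial_iF(a)|\ge\|\partial_iF(a)\|/2$ and $|\xi^TF(a)|\le2\|F(a)\|$. Applying the scalar bound to $\xi^TF$, with $t/4$ in place of $t$, gives

$$\Pr\{\|\partial_iF(a)\|>t\|F(a)\|\}\le16\nu^2/(\sigma t).$$

Apply this to the tensors $F=\nabla^kq$ for $0\le k<\nu$, and to all $i$. Outside an event of probability at most $16m\nu^3/(\sigma t)$, we have $\|\nabla^kq(a)\|\le(\sqrt m\,t)^k|q(a)|$ for every $k$. Then $q(a)\ne0$, and Taylor's formula gives

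$$|q(a+z)-q(a)|\le\big(e^{\sqrt m\,t\|z\|}-1\big)|q(a)|\qquad(z\in\mathbb C^m).$$

With $t=1/(2\sqrt m\,\rho)$, it follows that $q$ has no zero within distance $\rho$ of $a$. □

The two main results now follow.

THEOREM 6.2. *Let $\Omega$ be a bounded, strictly feasible spectrahedron that contains a ball and lies in a ball $\chi$ times larger. Let $0<\sigma\le1$. Let the entries of $a$ be independent, with densities bounded by $1/\sigma$ and $\mathbb E|a_i|\le2$. Then the maximum over $K$ of the number of Newton steps of Algorithm 5.1 has expectation*

$$O\Big(n^{3/2}\big(m\ln n+\ln(\chi/\sigma)\big)+n\ln\ln(1/\varepsilon)\Big).$$

*The expected curvature integral of the whole path is bounded by the first term. In coordinates where $H(y^0)=I$, one may take $\chi=2n$.*

*Proof.* Write $\ln^+x=\max\{\ln x,0\}$. Integrating the bound in Lemma 6.1 gives

$$\mathbb E\ln^+\frac1{\operatorname{dist}(a,\Sigma)}\le1+\ln\frac{256\,m^{3/2}D^6}\sigma .$$

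Also $\mathbb E\ln^+\|a\|\le\ln(1+2m)$. By (6.1), $\mathbb E\ln\kappa(a)=O(m\ln n+\ln(\chi/\sigma))$. Now apply Theorem 5.3 and Corollary 4.3. The last statement follows from (2.3) and (iii). □

For the exact problem we use quantifier elimination in the following form [6, Theorem 14.16]. Consider an existential formula with $m$ quantified real variables and one free variable. Let its polynomials have degree at most $n$ and integer coefficients of at most $\beta$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\beta n^{O(m)}$ bits. Combining a root separation bound with doubly exponential convergence is a known technique; see [4].

THEOREM 6.3. *Let $C$, $A_i$ and $a\neq0$ have integer entries and let $K$ be rational, all with at most $\beta$ bits. Assume that $C\succ0$ and $\|y\|\le2^\beta$ on $\Omega$. There is an algorithm, using only $+,-,\times,\div$ and comparisons, that always finds the sign of $K-v(a)$, including the case of equality. If $\operatorname{dist}(a,\Sigma)\ge1$, its number of operations is polynomial in $n$ and $\beta$.*

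*Moreover, for every $\bar a\in\mathbb Z^m$ and every integer $M\ge1$, this condition fails for at most a fraction $256\,m^2D^6/M$ of the vectors $a\in\bar a+\{-M,\dots,M\}^m$.*

*Proof.* Note that $m\le n^2$. We have $S(y)\succeq0$ exactly when all the coefficients of $t\mapsto\det(S(y)+tI)$ are nonnegative. Eliminate $y$ from the statement "there is $y\in\Omega$ with $a^Ty\le K+z$". The statement defines the half-line $z\ge v(a)-K$, so its endpoint is a root of a nonzero polynomial in the resulting formula. By Cauchy's root bound, either $v(a)=K$ or

$$|v(a)-K|\ge\zeta=2^{-2^b},\qquad b=O(m\ln n+\ln\beta).$$

The number $\zeta$ is computed by $b$ squarings.

Since $C$ is a positive definite integer matrix, its least eigenvalue is at least $(n2^\beta)^{-n}$. It follows that $\ln\chi$ and $p(0)-\min p$ are polynomially bounded. Starting from $0$, take Newton steps for $p$, damped by the factor $1/(n+1)$. Since $\delta(y)\le\sqrt n$, each step decreases $p$ by at least $\delta(y)^2/(2n+2)$. So polynomially many steps produce $y^0$ with $\delta(y^0)\le0.005$. The number $|\ln r|$ is also polynomially bounded, and a rational $\mu^0$ is found from $r^2$ by doubling or halving.

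The rest of Algorithm 5.1 needs no square roots. Its tests can be written in terms of $\delta^2$ and $\gamma^2=\operatorname{tr}\big((F-F^2)^2\big)$, where $F=S^{-1}\mathcal Ad$, and both are rational in the data.

Run the algorithm with the cut at $-\infty$ and $\varepsilon=\min\{0.1,\zeta/(3\mu^0)\}$. By Lemma 5.2 it returns $y$ with $0\le a^Ty-v(a)\le\zeta/3$. Comparing $K-a^Ty$ with $\pm\zeta/2$ gives the required sign. If $\operatorname{dist}(a,\Sigma)\ge1$, then $\ln\kappa(a)$ is polynomially bounded by (6.1). So is $\ln\ln(1/\varepsilon)$, and Theorem 5.3 bounds the work.

For the last statement, choose $a$ uniformly among the given integer points, and add an independent uniform vector from $[-\frac12,\frac12]^m$. The sum has independent entries with density $1/(2M+1)$. It lies within $2\sqrt m$ of $\Sigma$ whenever $\operatorname{dist}(a,\Sigma)<1$. Now apply Lemma 6.1 with $\sigma=2M+1$ and $\rho=2\sqrt m$. □

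**Remark.** A failure probability of $\eta$ requires only $O(m\ln n+\ln(1/\eta))$ random low-order bits in each entry of $a$, however long the data are. The same set of good directions serves for all values of $K$.
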